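# Undecidability of Size-Independent Stability for Multiagent Systems with Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable stability tests for multiagent systems with packet loss see the network only through bounds on its Laplacian spectrum, and so certify a whole family of networks at once. This paper asks whether more computation can drive their conservatism to zero, as it can for one fixed network. The answer is negative. Fix a rational transmission probability in $(0,1)$ and an integer bound $\Lambda\ge5$ on the Laplacian eigenvalues. For linear agents of unrestricted order, it is undecidable whether all such networks are mean-square stable. This holds even if the links fail independently and the worst-case rate is promised to differ from one by a margin supplied with the input. It also holds for the correlated uncertainty sets of Hespe, Datar and Werner when the probability interval is part of the input. Hence no hierarchy of linear matrix inequalities is asymptotically exact, and the smallest unstable network obeys no computable size bound. In contrast, for even $\Lambda$ and without a lower bound on the algebraic connectivity, we give a complete hierarchy for stability under independent losses with a transient bound common to all networks.

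## I. Introduction

A multiagent system (MAS) is often designed before its size and topology are known, so stability has to be established for a family of networks. With ideal communication, the dynamics decouple along the eigenvectors of the Laplacian, and it suffices to examine one small system over an interval of eigenvalues [2]. The same decoupling is available if all links lose their packets simultaneously [3].

When links fail separately, it breaks down. Exact conditions are known for special topologies such as platoons [4], while the scalable conditions for general graphs are sufficient ones [5]. In particular, Hespe, Datar and Werner [1] give a linear matrix inequality (LMI) that involves only the agent model, an interval of transmission probabilities and two Laplacian eigenvalues, and they show that it covers spatio-temporally correlated losses. They also note that the less conservative Pólya relaxations of [6] do not scale. This suggests a question that does not appear to have been posed: *is there a hierarchy of size-independent tests that eventually certifies every agent model that is stable, with a margin, on all admissible networks?*

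The known obstacles for switched linear systems do not decide this. It is undecidable whether the joint spectral radius is at most one [7], and boundedness is undecidable in continuous time as well [8]. However, these results concern the stability boundary. The joint spectral radius can be approximated to any accuracy by LMIs [9]. Other undecidability results rely on nonlinear dynamics [10] or on quantum many-body state spaces [11], [12]. For MASs, stability throughout a family of graphs is studied in [13], where its failure can be read off from the Laplacian eigenvalues.

The current paper shows that, with packet loss, the worst-case rate over all networks cannot even be approximated. The source of hardness is the theorem of Bowen, Chapman, Lubotzky and Vidick that refuted the Aldous–Lyons conjecture [14], [15], which builds on $\mathrm{MIP}^*=\mathrm{RE}$ [16]. That theorem concerns averages of local tests on labelled graphs. Our task is to turn such an average into the growth rate of identical linear agents, which see no labels and receive only a lossy sum over their neighbours.

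Section II states the problem. Section III encodes the local tests in the topology, and Section IV constructs the agents. The consequences for stability analysis are drawn in Section V, and Section VI lists what remains open.

### A. Contribution

The paper has two main results:

1. Theorem 7 reduces the halting problem to size-independent stability with a margin. The unstable instances need only independent Bernoulli losses and graphs of maximum degree three. The stable ones tolerate all correlations admitted in [1] for a small, computable probability interval.
2. Theorem 9 gives a complete hierarchy once the transient is also required to be bounded uniformly. It applies to Bernoulli losses on all connected graphs whose Laplacian eigenvalues are at most a given even integer $\Lambda\geq6$.

The agent order, the margin and the probability interval in Theorem 7 depend on the Turing machine.

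Several ingredients are standard: replacing labels by graph decorations (cf. [14]), the level-set argument from Cheeger's inequality, realising noncommutative polynomials by weighted automata, and expressing mean-square growth through a non-negative matrix of link-to-link gains (cf. [17]).

### B. Definitions & Notation

Graphs are finite, simple and undirected, with $N$ vertices and $m$ edges. Isolated vertices are ignored. We write $B$ for an oriented incidence matrix, with columns $b_e$, and set
$$L=BB^\top,\qquad M=B^\top B.$$
The eigenvalues of $L$ are $\lambda_1\le\dots\le\lambda_N$. The adjacency matrix of the line graph is $H$, and distances between edges are measured in the line graph. The entrywise product is denoted by $\circ$ and satisfies $\|X\circ Y\|\le\|X\|\|Y\|$ in the spectral norm.

Throughout, an integer $\Lambda\ge5$ and a rational $p\in(0,1)$ are fixed. The class $\mathfrak G$ consists of all graphs with $\lambda_N\le\Lambda$. It is closed under taking subgraphs, its degrees are at most $\Lambda$, and $\|H\|\le2\Lambda$. A *network* is a connected member of $\mathfrak G$ with $m\ge1$.

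A *constant* is a positive number that does not depend on the graph and can be computed from the data constructed so far. The letter $C$ denotes constants that may change from line to line.

## II. Packet Loss on Families of Networks

### A. System & Packet Loss Model

Following [1], consider
$$x_{k+1}=(I_N\otimes A^d+L_k\otimes A^c)x_k,\qquad L_k=B\operatorname{diag}(\theta_k)B^\top, \tag{1}$$
where $\theta_k\in\{0,1\}^m$ is a homogeneous Markov chain with transition matrix $\Gamma$.

For $0\le\delta\le\min(p,1-p)$, let $\mathbf\Gamma_\delta$ contain those $\Gamma$ whose rows are mixtures of product distributions with success probabilities in $\{p-\delta,p+\delta\}$. This is the set $\operatorname{conv}\hat{\mathbf\Gamma}_m$ of [1] with $\rho_l=p-\delta$ and $\rho_u=p+\delta$. It contains the matrix $\Gamma_0$ of *Bernoulli loss*, under which all transmissions succeed independently with probability $p$.

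The system is mean-square stable if and only if its rate
$$\varrho(\mathcal G,\Gamma)=\sup_{x_0,\theta_0}\ \limsup_{k\to\infty}\big(\mathbb E\|x_k\|^2\big)^{1/k}$$
is less than one [18]. An *instance* is a rational tuple $(A^d,A^c,\delta,\lambda_*)$ with $0\le\lambda_*\le2$. A network is *admissible* if $\lambda_2\ge\lambda_*$. The *worst-case rate* $\bar\varrho$ is the supremum of $\varrho(\mathcal G,\Gamma)$ over admissible $\mathcal G$ and $\Gamma\in\mathbf\Gamma_\delta$.

**Definition 1.** A *size-independent test* is an algorithm, not required to terminate, that accepts an instance only if (1) is mean-square stable for all admissible networks and all $\Gamma\in\mathbf\Gamma_\delta$.

One example is [1, Theorem 3], evaluated at $\lambda_*$ and $\Lambda$. Running through any computable sequence of sufficient LMI conditions is another.

### B. Subgroup Tests

A *subgroup test* consists of a finitely generated free group $\mathbb F$, a finite list $\mathcal W$ of non-trivial words, and a family $\mathcal A$ of subsets of $\mathcal W$. If $\mathbb F$ acts on a finite set $\Omega$, a point is *accepted* when the set of words in $\mathcal W$ that fix it belongs to $\mathcal A$.

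**Theorem 1** ([14, Theorems 7.3 and 7.4], [15, Theorem 1.1]). *From a Turing machine one can compute a subgroup test and a rational $\eta>0$ such that:*

1. *if the machine halts, there is an action on a non-empty finite set in which every point is accepted;*
2. *otherwise, every action on a finite set $\Omega$ has at most $(1-\eta)|\Omega|$ accepted points.*

In [14], a test draws one of finitely many such acceptance conditions at random. Requiring all of them at once gives the form above.

## III. Encoding Subgroup Tests in the Topology

### A. Kernel Polynomials

The second moments of (1) will give access to the matrices
$$K_{a,b}=M^a\circ M^b,\qquad a,b\ge1,$$
which are symmetric and independent of the orientation. A *kernel polynomial* $V$ is a noncommutative polynomial in these matrices with rational coefficients, a constant term being allowed. Its *score* on a graph is $\langle V\rangle=\mathbf 1^\top V\mathbf 1$.

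Kernel polynomials are *local*: row $e$ is supported on, and determined by, the edges within a constant distance of $e$. On $\mathfrak G$ their entries are bounded by a constant. Hence, if two graphs in $\mathfrak G$ differ by $k$ edge insertions and deletions, their scores differ by at most $Ck$.

**Definition 2.** Let $\mathfrak B\subseteq\mathfrak A\subseteq\mathfrak G$. The class $\mathfrak B$ is *enforceable* within $\mathfrak A$ if one can compute a kernel polynomial $U$ such that $\langle U\rangle=0$ on $\mathfrak B$, and every graph in $\mathfrak A$ can be turned into a member of $\mathfrak B$ by at most $C\langle U\rangle$ edge changes.

In that case, for any kernel polynomial $V$ there is a constant $C$ such that
$$\langle V\rangle\le0\text{ on }\mathfrak B\quad\Longrightarrow\quad\langle V-CU\rangle\le0\text{ on }\mathfrak A, \tag{2}$$
while the scores on $\mathfrak B$ are unchanged.

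### B. Recognising Covers

Call a graph *tame* if all degrees are two or three, no two vertices of degree three are adjacent, and there are no triangles. Gershgorin's theorem applied to $M$ gives $\lambda_N\le5$ for tame graphs.

Vertices of degree three are *branch vertices*, and their edges are *end edges*. A *thread* is a path between two, possibly equal, branch vertices whose inner vertices have degree two.

**Lemma 2.** *The tame graphs are enforceable within $\mathfrak G$.*

*Proof.* We have $H=K_{1,1}-4I$. Define
$$Z=K_{1,2}-4K_{1,1}+4I.$$
For $e=uv$, let $t_e=d_u+d_v$ be the sum of the degrees and $c_e$ the number of triangles containing $e$. From $(M^2)_{ee'}=b_e^\top Lb_{e'}$ we obtain
$$Z_{ee}=2(t_e-4),\qquad Z_{ee'}=d_u-2-[v\sim v']\quad\text{for }e'=uv'\ne e, \tag{3}$$
where $[v\sim v']$ indicates adjacency. All other entries vanish. The row sums of $H$ are $t_e-2$, so those of $Z-4H+8I$ are
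$$q_e=(d_u-2)(d_u-3)+(d_v-2)(d_v-3)-2c_e.$$
Therefore $U=(H-2I)(H-3I)+(Z-4H+8I)^2$ has score
$$\langle U\rangle=\sum_e\big((t_e-4)(t_e-5)+q_e^2\big).$$
Each summand is a non-negative integer. The degree pairs $(1,3)$ and $(1,4)$ give $q_e=2$ and $q_e=4$. A summand thus vanishes exactly when the pair is $(2,2)$ or $(2,3)$ and $c_e=0$.

Delete all edges with a non-zero summand. At each vertex that retains an edge, replace every deleted edge by a new path of length two that ends on a new 4-cycle. The result is tame, and at most $13\langle U\rangle$ edges were changed. ∎

A *template* $\mathcal T$ is a tame subdivision of a connected simple cubic graph in which all threads have different lengths. A branch vertex of $\mathcal T$ is determined by its three thread lengths. *Covers* of $\mathcal T$ are finite covering graphs, which may be disconnected or empty.

**Lemma 3.** *The covers of a template $\mathcal T$ are enforceable within the tame graphs. Moreover, for each edge $j$ of $\mathcal T$ one can compute a kernel polynomial $E_j$ that, on every cover, is the diagonal projector onto the edges over $j$.*

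*Proof.* On a tame graph, (3) shows that $Z$ has one $3\times3$ block $I+\mathbf 1\mathbf 1^\top$ per branch vertex and is zero elsewhere. The block has eigenvalues $4,1,1$, so
$$D=(5Z-Z^2)/4$$
is the projector onto the end edges. Then $J=Z-2D$ is adjacency through branch vertices, and $P=H-J$ is adjacency through vertices of degree two. Set
$$Y_0=D,\quad Y_1=PD,\quad Y_2=PY_1-D,\quad Y_{k+1}=PY_k-(I-D)Y_{k-1}\quad(k\ge2).$$
Identify edges with unit vectors. If $e_0,\dots,e_{\ell-1}$ is a thread, induction shows that $Y_ke_0=e_k$ for $k<\ell$ and $Y_ke_0=0$ for $k\ge\ell$. Edges other than end edges are mapped to zero.

For $\ell\ge2$, the matrix $R_\ell=DY_{\ell-1}$ therefore swaps the two end edges of each thread of length $\ell$, and $D_\ell=R_\ell^2$ is the projector onto these edges.

Let $j$ be an end edge of $\mathcal T$. Write $\ell$ for the length of its thread and $\ell',\ell''$ for the other two lengths at its branch vertex. Since these are distinct,
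$$Q_j=D_\ell JD_{\ell'}JD_{\ell''}JD_\ell$$
is the projector onto the end edges with the same data. For each thread $j_0,\dots,j_{\ell-1}$ of $\mathcal T$, listed in one fixed direction, put
$$E_{j_k}=Y_k\,Q_{j_0}R_\ell Q_{j_{\ell-1}}R_\ell\,Y_k^\top.$$
Call a thread of the given graph *matched* if its length and the data at both ends agree with those of a thread of $\mathcal T$. Then $E_{j_k}$ projects onto the edges in position $k$ of the matched threads of length $\ell$. On a cover these are the edges over $j_k$. In general, the score of $U=I-\sum_jE_j$ is the number $n$ of edges outside matched threads.

For a branch vertex $v$ of $\mathcal T$, let $\Omega_v$ be the set of branch vertices with the same three lengths. For a thread of $\mathcal T$ from $v$ to $v'$, the corresponding matched threads form a partial matching between $\Omega_v$ and $\Omega_{v'}$. It misses at most $n$ vertices, because each missed vertex has an end edge outside the matched threads. As $\mathcal T$ is connected, the sizes of the sets $\Omega_v$ differ by at most $Cn$.

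Delete the $n$ edges, pad the sets $\Omega_v$ to a common size, and complete all matchings with new threads. This produces a cover with at most $Cn$ changes. ∎

### C. Evaluating the Test

**Proposition 4.** *From a Turing machine one can compute a symmetric kernel polynomial $V$ and a rational $\lambda_*\in(0,2]$ such that:*

1. *if the machine halts, then $\langle V\rangle=m$ on some tame network with $\lambda_2\ge\lambda_*$;*
2. *otherwise, $\langle V\rangle\le-m$ on all of $\mathfrak G$.*

*Proof.* Take the test from Theorem 1. Add four new generators, and append all generators to $\mathcal W$ without letting the added words influence acceptance.

*Step 1: Words as triangles.* Start with one triangle per generator, all sharing a single vertex $o$. This graph has fundamental group $\mathbb F$. Each $w\in\mathcal W$ is a closed walk $u_0=o,u_1,\dots,u_n=o$ with $n\ge3$. For each word, extend the graph as follows and declare certain triangles *flat*:

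- Attach a new vertex $v_0$ to $o$.
- For $i=1,\dots,n$, add the edge $v_{i-1}u_i$ with flat triangle $v_{i-1}u_{i-1}u_i$. Then attach a new vertex $v_i$ to $u_i$, and add the edge $v_{i-1}v_i$ with flat triangle $v_{i-1}u_iv_i$.
- For $i=2,\dots,n$, add the edge $v_0v_i$ with flat triangle $v_0v_{i-1}v_i$.

The resulting graph $\mathcal T_0$ is simple and has minimum degree at least three. Each added edge either attaches a new vertex or closes its flat triangle on two older edges. Hence the quotient of $\pi_1(\mathcal T_0,o)$ by the normal closure of the flat triangles is $\mathbb F$. The quotient map $\phi$ is the identity on $\mathbb F$ and sends the triangle $\tau_w=ov_0v_no$ to $w$. By exhaustive search we can thus find an identity
$$w=\tau_1\cdots\tau_l\,\tau_w\qquad\text{in }\pi_1(\mathcal T_0,o), \tag{4}$$
where each $\tau_i$ is conjugate to a flat triangle, traversed in either direction.

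*Step 2: The template.* Replace each vertex of degree $d$ by a path on $d-2$ vertices, and distribute its edges so that the graph becomes cubic. Subdivide the edges of these paths into threads of distinct even lengths. Let $s$ be an integer exceeding both their total length and twice the number of edges of $\mathcal T_0$. Subdivide the original edges into *long* threads of distinct even lengths in $[20s,21s]$. This gives a template $\mathcal T$, whose fundamental group we identify with that of $\mathcal T_0$ by contracting the paths.

A triangle $xyz$ of $\mathcal T_0$ becomes a cycle of length $2a$ with $30s\le a\le32s$. Let $j$ be the first edge of the long thread from $z$ to $x$. The opposite edge $j'$ of the cycle lies on the thread $xy$.

A shortest line-graph walk from $j$ to $j'$ is a path with at most $32s+1$ edges, so it contains at most one complete long thread. That thread must be $zx$ or $zy$. Therefore the two arcs of the cycle are the only shortest walks, and both have $a$ steps.

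*Step 3: Fixed points on a cover.* For adjacent edges $i,i'$ of $\mathcal T$, the matrix $E_{i'}HE_i$ is the lifting bijection between their fibres. Transport along any fixed walk is thus given by a kernel polynomial.

Let $\Pi_1,\Pi_2$ be the transports along the two arcs, and orient the cover by lifting an orientation of $\mathcal T$. By Step 2, $E_{j'}M^aE_j=\pm\Pi_1\pm\Pi_2$, with signs determined by $\mathcal T$. Consequently,
$$E_{j'}K_{a,a}E_j=\Pi_1+\Pi_2\pm2\,\Pi_1\circ\Pi_2.$$
On covers, $\Pi_1^\top(\Pi_1\circ\Pi_2)$ is therefore given by a kernel polynomial. It is the diagonal projector onto those edges over $j$ at which the cycle lifts to a closed cycle.

Fix an edge $j_*$ at the base point, and identify its fibre $\Omega$ with the fibre of that point. The fundamental group acts on $\Omega$. By conjugating with transports, we obtain the projector onto the fixed points of any given conjugate of a triangle.

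Call a point of $\Omega$ *certified* if it is fixed by all $\tau_i$ in all identities (4), and the set of words $w$ for which $\tau_w$ fixes it belongs to $\mathcal A$. The projector $E_{\mathrm{cert}}$ onto the certified points is a polynomial in the preceding projectors. By (4), every certified point is accepted under the action of the subgroup $\mathbb F$. Set
$$V_0=E_{\mathrm{cert}}-(1-\eta)E_{j_*}.$$
If the machine does not halt, then $\langle V_0\rangle\le0$ on all covers.

*Step 4: The halting case.* Take an action in which all points are accepted. After passing to disjoint copies, we may assume $|\Omega|=n^2$. Let the four new generators act by the four permutations of $\mathbb Z_n^2$ that define the Margulis–Gabber–Galil graph. For every $n$, this graph is 8-regular with second adjacency eigenvalue at most $5\sqrt2$ [19, Theorem 8.2].

Pulling the action back along $\phi$ defines a cover in which every point is certified. Thus $\langle V_0\rangle=\eta m/m_{\mathcal T}$, where $m_{\mathcal T}$ is the number of edges of $\mathcal T$.

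Each edge of the expander corresponds to a lift of one of four fixed loops. Each vertex of the cover is joined to $\Omega$ by a lift of a path in a fixed spanning tree. These lifts have constant length and use each edge at most a constant number of times. The spectral gap and the Cauchy–Schwarz inequality give
$$\min_c\|\psi-c\mathbf 1\|^2\le C\,\psi^\top L\psi\qquad\text{for all }\psi\in\mathbb R^N.$$
Hence the cover is connected, and $\lambda_2\ge\lambda_*$ for a constant $\lambda_*$.

*Step 5: Arbitrary graphs.* Apply (2) to $V_0$, first with Lemma 3 and then with Lemma 2, and call the result $V_1$. Its score on covers is unchanged. If the machine does not halt, its score is non-positive on $\mathfrak G$. The polynomial
$$V=\frac{m_{\mathcal T}}{\eta}\,(V_1+V_1^\top)-I$$
has both required properties. ∎

## IV. From Scores to Growth Rates

The score of $V$ is an average with terms of both signs. The gains between link variances are non-negative, and their growth rate can be dominated by a small part of the graph. This section overcomes both differences.

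### A. Realisable Kernels

An *amplitude* of order $n\ge1$ is a finite sum
$$\omega(e_0,\dots,e_n)=\sum_r\prod_{i=1}^n g_{r,i}(M)_{e_{i-1}e_i},$$
where the real functions $g_{r,i}$ are continuous on $[0,\Lambda]$, vanish at zero and do not depend on the graph. Its *kernel* has the entries $\sum_{e_1,\dots,e_{n-1}}\omega(e_0,\dots,e_n)^2$, that is,
$$\mathcal K_\omega=\sum_{r,r'}\prod_{i=1}^n\big(g_{r,i}(M)\circ g_{r',i}(M)\big). \tag{5}$$
Finite sums of such kernels are called *realisable*. They are entrywise non-negative, and they are closed under transposition and non-negative combinations. A realisable kernel is *polynomial* if all $g_{r,i}$ are polynomials with rational coefficients.

**Lemma 5.** *From a Turing machine one can compute a rational $\varepsilon\in(0,1]$ and a symmetric polynomial realisable kernel $\mathcal K$ such that:*

1. *if the machine halts, then $\|\mathcal K\|\ge1+\varepsilon/2$ on the network from Proposition 4;*
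2. *otherwise, $\|\mathcal K\|\le1-\varepsilon/2$ on every network.*

*Proof.* *Step 1: Removing signs.* Consider a monomial $\prod_{i=1}^nK_{a_i,b_i}$ with $n\geq1$. Set $g_i(t)=\kappa t^{a_i}$ and $g_i'(t)=\kappa t^{b_i}$, with $\kappa>0$ so small that the squares of all these functions are at most $t/2$ on $[0,\Lambda]$. Let $\omega$ and $\omega'$ be the two product amplitudes. Then
$$\mathcal K_{\omega\pm\omega'}=\mathcal K_\omega+\mathcal K_{\omega'}\pm2\kappa^{2n}\prod_iK_{a_i,b_i}. \tag{6}$$
With $\hat g_i=(t/2-g_i^2)^{1/2}$, the matrix
$$g_i(M)\circ g_i(M)+\hat g_i(M)\circ\hat g_i(M)$$
is symmetric and non-negative, with row sums $M_{ee}/2=1$. The product of these matrices over $i$ is doubly stochastic. Expanding it shows that it equals $\mathcal K_\omega$ plus a realisable kernel. The same holds for $\omega'$.

By (6), the monomial with either sign becomes realisable after adding a multiple of a doubly stochastic matrix. Let $c_0I$ be the constant term of $V$. Summing over the other monomials and symmetrising, we find a constant $c$ and a symmetric doubly stochastic $\Sigma$ such that $V-c_0I+c\Sigma$ is realisable.

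Put $S=(M/2)^{1/2}$ and $\Sigma_0=S\circ S$, which is also realisable and doubly stochastic. For $\varepsilon$ so small that $c_1=1-\varepsilon c+\varepsilon c_0\ge1/2$, the kernel
$$\begin{aligned}\mathcal K_0&=\varepsilon(V-c_0I+c\Sigma)+c_1\Sigma_0\\&=I+\varepsilon V-\varepsilon c(I-\Sigma)-c_1(I-\Sigma_0)\end{aligned} \tag{7}$$
is realisable. In the halting case, $\mathbf 1^\top\mathcal K_0\mathbf 1=(1+\varepsilon)m$, so $\|\mathcal K_0\|\ge1+\varepsilon$.

*Step 2: Excluding localised growth.* Suppose the machine does not halt. For $\psi\in\mathbb R^m$, let $\mathcal D(\psi)=\sum(\psi_e-\psi_{e'})^2$, summed over unordered pairs of adjacent edges.

The edges in $\mathcal U_t=\{e:\psi_e^2>t\}$ form a graph in $\mathfrak G$, whose score is at most $-|\mathcal U_t|$. Let $\partial\mathcal U_t$ be the set of adjacent pairs with exactly one member in $\mathcal U_t$. By locality, the row sums of $V$ in this subgraph and in the whole graph agree except within a constant distance of $\partial\mathcal U_t$. Hence
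$$\sum_{e\in\mathcal U_t}(V\mathbf 1)_e\le-|\mathcal U_t|+C|\partial\mathcal U_t|.$$
Integrating over $t>0$ and using Cauchy–Schwarz yields
$$\sum_e\psi_e^2(V\mathbf 1)_e\le-\|\psi\|^2+C\|\psi\|\,\mathcal D(\psi)^{1/2}.$$
By symmetry,
$$\psi^\top V\psi=\sum_e\psi_e^2(V\mathbf 1)_e-\tfrac12\sum_{e,e'}V_{ee'}(\psi_e-\psi_{e'})^2.$$
The last sum involves only pairs at constant distance, so its modulus is at most $C\mathcal D(\psi)$. Thus there is a constant $C_0$ with
$$\psi^\top V\psi\le-\tfrac34\|\psi\|^2+C_0\mathcal D(\psi). \tag{8}$$

Let $\Psi=\operatorname{diag}(\psi)$. In the Frobenius norm, the commutators satisfy
$$\|[M,\Psi]\|_F^2=2\mathcal D(\psi),\qquad\|[S,\Psi]\|_F^2=2\psi^\top(I-\Sigma_0)\psi.$$
Since $[M,\Psi]=2S[S,\Psi]+2[S,\Psi]S$ and $\|S\|^2\le\Lambda/2$, it follows that
$$\mathcal D(\psi)\le8\Lambda\,\psi^\top(I-\Sigma_0)\psi. \tag{9}$$
Require also $\varepsilon\le1/(16\Lambda C_0)$. The constant $C_0$ is computed from $V$ alone, without knowing whether the machine halts. Because $I-\Sigma\succeq0$, (7)–(9) give
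$$\psi^\top\mathcal K_0\psi\le(1-3\varepsilon/4)\|\psi\|^2.$$
The norm of a symmetric non-negative matrix is its largest eigenvalue, so $\|\mathcal K_0\|\le1-3\varepsilon/4$.

*Step 3: Approximation.* The finitely many functions defining $\mathcal K_0/2$ are explicit. They can be effectively and uniformly approximated by rational polynomials vanishing at zero. By (5) and $\|X\circ Y\|\le\|X\|\|Y\|$, we can make the error in the kernel at most $\varepsilon/8$ on all of $\mathfrak G$. Adding the transpose gives $\mathcal K$ with $\|\mathcal K-\mathcal K_0\|\le\varepsilon/4$. ∎

### B. Construction of the Agents

The agents use repeated transmissions in two ways. Averaging them approximates multiplication by $L$, and subtracting them isolates the noise caused by the losses.

**Lemma 6.** *Given a symmetric polynomial realisable kernel $\mathcal K$ and a rational $\varepsilon\in(0,1]$, one can compute rational $A^d$, $A^c$, $\delta>0$ and an integer $T$ such that, on every network:*

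1. *$\varrho(\mathcal G,\Gamma_0)^T\ge\|\mathcal K\|$;*
2. *if $\|\mathcal K\|\le1-\varepsilon/2$, then $\varrho(\mathcal G,\Gamma)^T\le1-\varepsilon/16$ for all $\Gamma\in\mathbf\Gamma_\delta$.*

*Proof.* *Step 1: State-space realisation.* Consider any expression
$$\tilde F_k=\sum_{u\in\{0,1\}^T}c_u\,L_{k+T-1}^{u_T}\cdots L_k^{u_1} \tag{10}$$
with rational $c_u$. Index the basis of the agent's state space by the binary strings of length less than $T$. Let $A^d$ append a zero and $A^c$ append a one, where a string $u$ of length $T$ stands for $c_u$ times the empty string.

If $z_k\in\mathbb R^N$ collects the coordinates of the empty string, then $z_{k+T}=\tilde F_kz_k$ for all $k\ge0$. For $k\ge T$, the other coordinates arise from $z_{k-1},\dots,z_{k-T+1}$ by multiplication with fewer than $T$ Laplacians. Hence $x_k$ and $z_k$ have the same growth rate.

*Step 2: Choice of (10).* Write $1/(2p(1-p))=a/b$ with positive integers $a,b$. From a window of $2ab$ time steps, form
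$$\xi=\frac1b\sum_{i=1}^{ab}(\theta_{k_{2i}}-\theta_{k_{2i-1}}),\qquad W=B\operatorname{diag}(\xi)B^\top.$$
Then $W$ is a rational combination of the Laplacians in that window. Under Bernoulli loss, the entries of $\xi$ are independent with mean zero and variance one.

For each amplitude $\omega$ of $\mathcal K$, write $g_{r,i}(t)=tf_{r,i}(t)$, so that $B^\top f_{r,i}(L)B=g_{r,i}(M)$. Using disjoint windows for the matrices $W_{\omega,i}$, define
$$F=\sum_\omega\sum_rf_{r,1}(L)W_{\omega,1}\cdots f_{r,n}(L)W_{\omega,n}.$$
For a deterministic $z$,
$$(B^\top Fz)_{e_0}=\sum_\omega\sum_{e_1,\dots,e_n}\omega(e_0,\dots,e_n)\,\xi_{\omega,1}(e_1)\cdots\xi_{\omega,n}(e_n)\,(B^\top z)_{e_n}.$$
Under Bernoulli loss, the products of noise variables in this sum are orthonormal. Therefore
$$\mathbb E(B^\top Fz)_e^2=\sum_{e'}\mathcal K_{ee'}(B^\top z)_{e'}^2. \tag{11}$$

To obtain $\tilde F$, expand the $f_{r,i}$ into powers of $L$ and replace each factor $L$ by $(p\nu)^{-1}\sum L_k$, summed over a further window of $\nu$ steps. After the window of each $W_{\omega,i}$, reserve as many such windows as the largest degree requires. Arrange all windows so that, in every product, factors further to the left use later times. Then $\tilde F$ has the form (10). The integer $\nu$ is chosen in Step 5.

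*Step 3: Lower bound.* Take Bernoulli loss, with $\theta_0$ also drawn at random. The conditional expectation of $\tilde F$ given all $W_{\omega,i}$ is $F$. By Jensen's inequality and (11), the vectors $q_j(e)=\mathbb E(B^\top z_{jT})_e^2$ satisfy $q_{j+1}\ge\mathcal Kq_j$ entrywise.

If $z_0$ has distinct entries, then $q_0>0$ and
$$\Lambda\,\mathbb E\|z_{jT}\|^2\ge\mathbf 1^\top q_j\ge\|\mathcal K\|^j\min_eq_0(e).$$
One of the finitely many values of $\theta_0$ attains at least this rate, which proves the first claim.

*Step 4: A Lyapunov function.* Assume $\|\mathcal K\|\le1-\varepsilon/2$. Since the graph is connected, $\mathcal K+\frac{\varepsilon}{8\Lambda}H$ has a Perron vector $h>0$. Its eigenvalue is at most $1-\varepsilon/4$, so
$$\mathcal Kh\le(1-\varepsilon/4)h,\qquad h_{e'}\le(8\Lambda/\varepsilon)h_e\quad\text{for adjacent }e,e'. \tag{12}$$
Put $y_v=\sum_{e\ni v}h_e$ and
$$|z|_h^2=\sum_eh_e(B^\top z)_e^2,\qquad|z|_y^2=\sum_vy_vz_v^2.$$
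Then $|z|_h^2\le2|z|_y^2$. By (12), values of $h$ and $y$ at constant distance agree up to a constant factor.

Every term of $F$ has a factor $W$ on the right. Hence $(Fz)_v$ is a combination, with bounded coefficients, of the numbers $(B^\top z)_e$ at constant distance from $v$. This gives $|Fz|_y^2\le C_1|z|_h^2$ for a constant $C_1$. Define
$$\|z\|_*^2=|z|_h^2+\frac{\varepsilon}{8C_1}|z|_y^2.$$
This norm is equivalent to $|\cdot|_y$ up to constants. Under Bernoulli loss, (11) and (12) imply
$$\mathbb E\|Fz\|_*^2\le(1-\varepsilon/8)\|z\|_*^2. \tag{13}$$

*Step 5: Correlated losses.* Let $\Gamma\in\mathbf\Gamma_\delta$. Generate each transition by first drawing a probability vector $p_k\in\{p-\delta,p+\delta\}^m$ from the mixture in the current row. With fresh independent uniform variables $\zeta_k(e)$ on $[0,1]$, set
$$\theta_k(e)=[\zeta_k(e)\le p_k(e)],\qquad\theta_k^0(e)=[\zeta_k(e)\le p].$$
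Given the past, $\theta^0$ is Bernoulli loss, and each of its entries differs from that of $\theta$ with probability at most $\delta$.

Condition on the past before a time $k\ge1$, and build $\tilde F$ from $\theta$ and $F$ from $\theta^0$. Both are the same polynomial in weighted Laplacians. The edge weights are bounded, and corresponding weights differ by at most $C(\delta+1/\nu)$ in mean square.

Each matrix entry depends on a constant number of weights. Thus every entry of $\tilde F-F$ has mean square at most $C(\delta+1/\nu)$, and the entries vanish beyond a constant distance. None of these constants depends on $\nu$ or $\delta$. Since nearby values of $y$ are comparable, Cauchy–Schwarz gives
$$\mathbb E\|(\tilde F-F)z\|_*^2\le C(\delta+1/\nu)\|z\|_*^2. \tag{14}$$
Choose $\nu$ and $\delta>0$ such that
$$\sqrt{1-\varepsilon/8}+\sqrt{C(\delta+1/\nu)}\le\sqrt{1-\varepsilon/16}.$$
Minkowski's inequality, (13) and (14) then yield $\mathbb E\|z_{k+T}\|_*^2\le(1-\varepsilon/16)\,\mathbb E\|z_k\|_*^2$ for all $k\ge1$. ∎

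## V. Consequences for Scalable Analysis

### A. No Test Is Asymptotically Exact

**Theorem 7.** *Fix an integer $\Lambda\ge5$ and a rational $p\in(0,1)$. From a Turing machine one can compute rational matrices $A^d,A^c$ and positive rationals $\delta,\lambda_*,\mu$ such that:*

1. *if the machine halts, there is a network of maximum degree three with $\lambda_*\le\lambda_2\le\lambda_N\le5$ and*
$$\varrho(\mathcal G,\Gamma_0)\ge1+\mu;$$
2. *otherwise, every connected graph with $\lambda_N\le\Lambda$ and every $\Gamma\in\mathbf\Gamma_\delta$ satisfy*
$$\varrho(\mathcal G,\Gamma)\le1-\mu.$$

*Proof.* Apply Lemma 6 to the kernel from Lemma 5, take $\lambda_*$ from Proposition 4, and set $\mu=\varepsilon/(16T)$. Then $(1+\varepsilon/2)^{1/T}\ge1+\mu$ and $(1-\varepsilon/16)^{1/T}\le1-\mu$. ∎

**Corollary 8.** *For agents of unrestricted order, the following statements hold. They remain true if the instances are restricted to $\delta=0$, to $\lambda_*=0$, or to both.*

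1. *No algorithm computes $\bar\varrho$ to a requested accuracy.*
2. *Every size-independent test fails to accept some instance with $\bar\varrho<1$.*
3. *No computable function of the instance bounds the size of the smallest admissible network that is unstable under Bernoulli loss, when such a network exists.*

*Proof.* Both conclusions of Theorem 7 survive if $\delta$ or $\lambda_*$ is replaced by zero.

Computing $\bar\varrho$ to within $\mu/2$ would decide the halting problem. A test that accepts all instances with $\bar\varrho<1$ would accept exactly the non-halting machines, and running it in parallel with the machine would again decide halting.

Finally, for a given network, $\varrho(\mathcal G,\Gamma_0)$ is the spectral radius of the expected Kronecker square of the system matrix [18]. This matrix is rational, so stability is decidable. A computable size bound would therefore reduce the halting problem to a finite search. ∎

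*Remark.* If the topology is frozen, all matrices $W$ vanish, so every mode of the constructed system is nilpotent. Any instability is caused by the fluctuation of the links alone.

### B. A Complete Hierarchy for Uniform Stability

A common decay rate does not imply a common transient bound. Requiring both changes the situation.

For Bernoulli loss, let $\Phi_k$ be the product of $k$ independent system matrices, and put $X_k=\mathbb E[\Phi_k^\top\Phi_k]$. Define
$$\alpha_k=\max_{0\le\lambda\le\Lambda}\|(A^d+p\lambda A^c)^k\|^2,\qquad\beta_k=\max_{\mathcal G,e}\|(b_e\otimes A^c)^\top X_k(b_e\otimes A^c)\|,$$
where $\mathcal G$ ranges over all networks. The matrix $\Phi_k(b_e\otimes A^c)$ involves only the edges within distance $k$ of $e$, and these form a network. Thus $\beta_k$ is a maximum over finitely many graphs. For rational data, $\alpha_k$ and $\beta_k$ are algebraic numbers that can be computed exactly.

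**Theorem 9.** *Let $\Lambda\geq 6$ be even. The following are equivalent:*

1. *There are $c>0$ and $r\in(0,1)$ such that $\mathbb E\|x_k\|^2\le cr^k\|x_0\|^2$ for all networks, initial conditions and $k$ under Bernoulli loss.*
2. *For some $T\geq1$,*
$$\alpha_T+p(1-p)\Lambda\sum_{j=0}^{T-1}\alpha_j\beta_{T-1-j}<1. \tag{15}$$
3. *For some $\delta>0$, a bound as in the first statement holds simultaneously for all networks and all $\Gamma\in\mathbf\Gamma_\delta$.*

*Proof.* Let $\bar A=I\otimes A^d+pL\otimes A^c$. Independence gives
$$X_k=\bar A^\top X_{k-1}\bar A+p(1-p)\sum_e(b_eb_e^\top\otimes A^c)^\top X_{k-1}(b_eb_e^\top\otimes A^c).$$
The sum over $e$ lies between $0$ and $\beta_{k-1}(L\otimes I)\preceq\Lambda\beta_{k-1}I$. Iterating shows that $X_k\succeq(\bar A^k)^\top\bar A^k$ and that $\|X_T\|$ is at most the left-hand side of (15).

Assume the first statement. Then $\|X_k\|\le cr^k$, and so $\beta_k\le2\|A^c\|^2cr^k$. Cartesian products of cycles with the hypercube of dimension $(\Lambda-4)/2$ are networks whose eigenvalues are dense in $[0,\Lambda]$. Hence $\alpha_k\le cr^k$. The left-hand side of (15) is $O(Tr^T)$, which proves the second statement.

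Now assume (15), so that $T$ steps of Bernoulli loss are a mean-square contraction, uniformly over all networks. Couple the loss processes as in Step 5 of Lemma 6. The entries of the difference of the two $T$-step transition matrices have mean square $O(\delta)$ and vanish beyond distance $T$. The uniform contraction thus persists for small $\delta>0$. The initial step and the steps of an incomplete period contribute a bounded factor. This proves the third statement, which contains the first. ∎

**Corollary 10.** *For even $\Lambda\geq6$, there is a rational agent model whose rate under Bernoulli loss is at most some $r<1$ on every network, but for which $\mathbb E\|x_k\|^2/\|x_0\|^2$ is unbounded over networks, times and initial conditions.*

*Proof.* Take $\delta=\lambda_*=0$. Searching for a $T$ that satisfies (15) is a size-independent test. By Corollary 8, it misses an instance with $\bar\varrho<1$, which then violates the first statement of Theorem 9. Multiply $A^d$ and $A^c$ by a rational $\gamma>1$ with $\gamma^2\bar\varrho<1$. If the scaled model had a uniformly bounded transient, the original would satisfy that statement with $r=\gamma^{-2}$. ∎

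## VI. Conclusions

For agents of unrestricted order, the conservatism of size-independent tests for mean-square stability cannot be removed by any algorithm. This is so for independent Bernoulli losses, and it persists on a computable neighbourhood of spatio-temporally correlated ones. In the setting of Theorem 9, a complete hierarchy exists once the transient is required to be uniformly bounded as well.

The reduction uses agents of high order, narrow probability intervals and expander graphs. It leaves open whether the worst-case rate can be approximated for a fixed agent order, for a fixed interval with $\rho_l<\rho_u$, or on planar networks.
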